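\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{\LARGE \bf Computationally Private Consensus Without a Legitimate Neighbor in Two Averaging Runs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The encrypted consensus protocol of Ruan, Gao, and Wang protects a node only if one of its neighbors is legitimate. We remove this condition. Given a public random matrix, and assuming that learning with errors (LWE) is hard for a polynomial modulus, $N$ nodes with bounded integer states can compute their exact average so that an efficient honest-but-curious coalition learns only its own states and the average. The coalition is fixed in advance, but it may have any size and position and may tap every link. All communication consists of two runs of an ordinary averaging algorithm, each continued until rounding gives exact sums. The nodes must know $N$ and a sufficient run length. They need no identifiers or shared secrets, the network may be directed and time-varying, and the averaged vectors have size polylogarithmic in $N$. One run cannot suffice. More precisely, for labeled nodes and unrestricted messages we determine, on every graph sequence, the earliest time at which a node can obtain the average with this privacy. On a fixed undirected graph the last node needs exactly twice the diameter. Under LWE with a subexponential modulus, two runs also suffice for every efficiently computable function of sums, with messages that grow with its depth and its numbers of inputs and outputs. This covers weighted average consensus with private weights and, at a cost linear in the range of the states, maximum, minimum, and median consensus.
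\end{abstract}

\section{Introduction}
Average consensus lets a network compute the mean of its initial states through exchanges between neighbors, and many methods for distributed estimation, control, and optimization are built on it \cite{OFM}. The standard iteration shows each initial state to the neighbors of its owner and to anyone who listens on a link.

Ruan, Gao, and Wang \cite{RGW} addressed this by combining Paillier encryption with secret random coupling weights on an undirected graph. Their main privacy result \cite[Theorem 3]{RGW} states that a curious node cannot learn the initial state of a node that has a legitimate neighbor, meaning a neighbor that follows the protocol and takes no part in the attack. They also show that their protocol discloses the state of a node with no such neighbor \cite[Theorem 4]{RGW}. Privacy there means that other initial states are compatible with the adversary's observations. It does not bound how much more likely the observations make one state than another.

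Conditions on the position of the adversary recur throughout the consensus literature. They appear for correlated noise \cite{MM}, for state decomposition \cite{Wang}, and for randomized weights on time-varying directed graphs \cite{GW}. Zero-sum masks exchanged over private links reveal only the average, provided that the coalition does not disconnect the other nodes \cite{GKC}. Zhang, Ohlson Timoudas, and Dahleh \cite{ZTD} consider collusion of all neighbors, but their criterion counts exposed shares of the current state and does not bound what the whole record reveals about the initial state. For the maximum and the median, Yu \emph{et al.} \cite{YGHL} show that an unbounded adversary who taps all links also learns which nodes hold the result.

Cryptography can tolerate arbitrary coalitions, but its protocols are harder to fit to a consensus network. Two-round protocols use the individual keys or ciphertexts of all parties \cite{KDK,MW}, or order the parties and give each a different combination of the keys \cite{HRZ,Ding}. Averaging supplies neither. Threshold homomorphic encryption \cite{AJLTVW,MTBH} does work with sums alone. For an average it takes three in succession: one for the key, one for the ciphertext, and one for decryption. Its usual proof requires a superpolynomial modulus; this is avoided for threshold decryption in \cite{MS}, and for averaging after a secret-sharing setup in \cite{MPP}. Small communication per party has also been studied as bottleneck complexity \cite{BJPY}, where protocols for functions of sums have been built from correlated secrets distributed in advance \cite{ORS,Eri}.

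In this paper we show that two public sums are enough. The first gives each node a mask, and the second adds up the masked states. Since nothing in either computation needs to be hidden, the averaging algorithm and the graph play no part in the privacy proof. To our knowledge, no earlier protocol is private against all coalitions while using only two public sums of size polylogarithmic in $N$ and no correlated secrets.

Our contributions, all for efficient honest-but-curious coalitions fixed in advance and with a public random string, are as follows. 1) Under polynomial-modulus LWE, we replace the guarantee of \cite[Theorem 3]{RGW} by simulation of the adversary's entire view from its own states and the average, with no condition on neighbors (Theorem~\ref{thm:privacy}). 2) The average is exact after finitely many iterations, also on directed time-varying graphs with doubly stochastic weights and known connectivity bounds (Theorems~\ref{thm:exact} and~\ref{thm:time}). 3) We prove a time lower bound for all protocols with this privacy and no correlated secrets, on every graph sequence. Our protocol meets it exactly when labeled nodes may send long messages (Theorem~\ref{thm:lower}). 4) Under LWE with a larger modulus, we extend the two-run protocol to functions of sums (Theorem~\ref{thm:general}), including the three other consensus problems of \cite{RGW}. Unlike \cite{RGW}, we need the nodes to know the network size, or a bound on it, and how long to run.

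Several tools come from earlier work. The average protocol regroups the steps of Regev's encryption \cite{Regev} under a summed key. Lemma~\ref{lem:hint} is a version of the extended LWE reduction \cite{OPW,AP}. The lower bound adapts the residual function attack of \cite{HLP} to the flow of information in a network. Sec.~\ref{sec:ext} uses the homomorphic operations of \cite{BV,Bra} and the noise flooding of \cite{AJLTVW}. Evaluation keys that are formed by addition were developed for ring-based schemes in \cite{Park,KLSW}, following \cite{CDKS}.

Sec.~\ref{sec:back} gives the background and Sec.~\ref{sec:proto} the protocol. Convergence is treated in Sec.~\ref{sec:conv}, and privacy and the lower bound in Sec.~\ref{sec:priv}. Sec.~\ref{sec:ext} covers other consensus problems, Sec.~\ref{sec:impl} relaxes the setup, and Sec.~\ref{sec:concl} concludes.

\section{Background}\label{sec:back}

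\subsection{Average Consensus}
The node set is $V=\{1,\dots,N\}$ with $N\ge2$. After shifting and quantization, node $i$ has an initial state $x_i\in\{0,\dots,M\}$, where $M\ge1$. All nodes know $N$ and $M$. We write $X=\sum_i x_i$.

At iteration $k\ge1$, messages travel along a set $E[k]$ of directed edges. The graph sequence is fixed in advance. A node computes its messages in polynomial time from its initial state, its random tape, a public random string, its information about the graphs, and the messages it received in earlier iterations. The tapes and the public string are independent, so there are no correlated secrets.

\begin{definition}
A \emph{summation routine} of length $T$ is a deterministic distributed algorithm in which each node $i$ starts with a vector $z_i$ over $\Z_q$ and outputs $\sum_j z_j$ within $T$ iterations. One execution is a \emph{run}, and we say that node $i$ \emph{posts} $z_i$.
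\end{definition}

A routine need not hide anything. Any averaging algorithm whose error is below $1/(2N)$ at a known time gives one: represent residues in $\{0,\dots,q-1\}$, average them, multiply by $N$, and round.

\subsection{Learning with Errors}
Let $\lambda$ be the security parameter. The numbers $N$ and $M$, the dimension $n\ge\lambda\ge2$, $\log q$, and all running times are bounded by polynomials in $\lambda$. The \emph{advantage} of a test between two distributions is the absolute difference of its acceptance probabilities. Two distributions are \emph{indistinguishable} if every polynomial-size circuit has advantage $\lambda^{-\omega(1)}$.

Let $\chi$ be an efficiently samplable distribution on the integers in $[-\beta,\beta]$, where $\beta=\poly(n)$ is a positive integer. The usual choice is a truncated discrete Gaussian. The assumption $\mathrm{LWE}(n,q,\chi)$ \cite{Regev} says that, for every polynomial $m$, the pair
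\[
(A,\;A^Ts+e)
\]
is indistinguishable from uniform, where $A\in\Z_q^{n\times m}$ and $s\in\Z_q^n$ are uniform and $e\sim\chi^m$. The \emph{short-secret} version takes $s\sim\chi^n$ and is the standard normal form for prime power $q$ \cite{ACPS}.

We also need a case of the generalized leftover hash lemma.

\begin{lemma}\label{lem:lhl}
Let $q$ be prime and fix $e\in\Z_q^m$. Let $G\in\Z_q^{(n+1)\times m}$, $r\in\{0,1\}^m$, and $g\in\Z_q^{n+1}$ be independent and uniform. The statistical distance between $(G,Gr,e^Tr)$ and $(G,g,e^Tr)$ is at most $\frac12(q^{n+2}2^{-m})^{1/2}$.
\end{lemma}

\textit{Proof}: The maps $r\mapsto Gr$ form a universal family with $q^{n+1}$ values. As $e^Tr$ takes at most $q$ values, $r$ has average min-entropy at least $m-\log_2q$ given $e^Tr$. Apply \cite[Lemmas 2.2 and 2.4]{DORS}. \done

\section{Confidential Two-Run Protocol}\label{sec:proto}
Choose a prime $q$ and integers $m,R,K$ such that
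\begin{equation}\label{eq:par}
\begin{gathered}
m=\lceil(n+2)\log_2q\rceil+2n,\qquad R=N^2m\beta,\\
K=2R+1,\qquad q\ge K(NM+1).
\end{gathered}
\end{equation}
By Bertrand's postulate we can take
\[
q=O\big(N^3Mn\beta\log(NMn\beta)\big),
\]
which is polynomial, and we do so. The public string is a uniform matrix $A\in\Z_q^{n\times m}$. Arithmetic is modulo $q$.

\textbf{Protocol 1.} Each node $i$ does the following.
\begin{enumerate}
\item Draw $r_i\in\{0,1\}^m$ and $s_i\in\Z_q^n$ uniformly, and draw $e_i\sim\chi^m$. In the first run, post
\begin{equation}\label{eq:first}
u_i=Ar_i,\qquad w_i=A^Ts_i+e_i,
\end{equation}
and obtain $u=\sum_ju_j$ and $w=\sum_jw_j$.
\item In the second run, post
\begin{equation}\label{eq:second}
y_i=Kx_i+r_i^Tw-s_i^Tu,
\end{equation}
and obtain $y=\sum_jy_j$.
\item Output $\frac1N\lfloor\tilde y/K\rfloor$, where $\tilde y\in\{0,\dots,q-1\}$ represents $y+R$.
\end{enumerate}
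We write $r=\sum_ir_i$, $s=\sum_is_i$, and $e=\sum_ie_i$. The protocol has three features worth noting.
\begin{itemize}
\item The mask in (\ref{eq:second}) equals
\[
r_i^Te+\sum_{j\in V}\big(s_j^TAr_i-s_i^TAr_j\big).
\]
Each summand changes sign when $i$ and $j$ are exchanged. As in \cite{RGW}, a pair of nodes thus exchanges an antisymmetric flow made from products of their secrets. Here every pair does so, adjacent or not, and a node obtains the total of its flows from $u$ and $w$ alone.
\item The first run does not involve the states and can take place before they are known.
\item A node posts $n+m=O(n\log q)$ residues and then one residue. Apart from sampling and the routine, it performs $O(nm)$ operations in $\Z_q$.
\end{itemize}

\section{Theoretical Analysis of Convergence}\label{sec:conv}
We first show that the masks leave no error in the output, and then bound the number of iterations.

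\begin{theorem}\label{thm:exact}
Under (\ref{eq:par}), with any summation routine of length $T$ and for all random choices, every node of Protocol~1 outputs $X/N$ within $2T$ iterations.
\end{theorem}

\textit{Proof}: Since $u=Ar$ and $w=A^Ts+e$,
\begin{equation}\label{eq:total}
y=KX+r^T(A^Ts+e)-s^TAr=KX+r^Te.
\end{equation}
The entries of $r$ and $e$ are bounded by $N$ and $N\beta$, so $0\le r^Te+R\le K-1$. The integer $KX+r^Te+R$ therefore lies in $[0,q)$ and equals $\tilde y$. Its quotient by $K$ is $X$. \done

\begin{theorem}\label{thm:time}
Suppose the network has doubly stochastic weight matrices $P[k]$ with positive diagonals and all nonzero entries at least $\eta$. Suppose the union of their graphs over any $B$ consecutive iterations is strongly connected, and that the nodes know $\eta$ and $B$. Then Protocol~1 can be completed in $2T$ iterations, where
\[
T=B\big\lceil4N^2\eta^{-1}\ln(4N^{3/2}q)\big\rceil,
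\]
with messages of $O(n\log^2(nNMT))$ bits.
\end{theorem}

\textit{Proof}: Apply $z[k]=P[k]z[k-1]$ to each coordinate. Under these hypotheses, the squared Euclidean distance from the average vector is multiplied by at most $1-\eta/(2N^2)$ in each block of $B$ iterations \cite{NOOT}. It starts at no more than $Nq^2$, so after $T$ iterations every entry is within $1/(4N)$ of the average.

Now let the nodes round to a multiple of $2^{-b}$ after each iteration, with $b=\lceil\log_2(4NT)\rceil$. Stochastic matrices do not increase the maximum norm, so the accumulated rounding error is at most $T2^{-b-1}\le1/(8N)$. The total error is below $1/(2N)$, and we have a summation routine. Each of the $O(n\log q)$ coordinates takes $O(\log q+b)$ bits. \done

\begin{remark}
Other algorithms can be substituted without a new privacy analysis. Push-sum handles directed graphs without doubly stochastic weights \cite{NO}, and the accelerated iteration of \cite{Ols} gives $T=O(N\log(Nq))$ on fixed connected undirected graphs.
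\end{remark}

\section{Analysis of Privacy and Its Cost}\label{sec:priv}

\subsection{Privacy Guarantees}
The adversary, Eve, knows the graph sequence and controls a coalition $C\subseteq V$ chosen before the execution. Its members follow the protocol. Eve's \emph{view} consists of the public string, the initial states $x_C$ and tapes of the coalition, and all messages on all links.

\begin{definition}\label{def:priv}
A protocol computing $f(x)$ is \emph{private} if there is a polynomial-time simulator with the following property. For every $C$ and $x$, given only the graph sequence, $C$, $x_C$, and $f(x)$, it produces an output indistinguishable from Eve's view.
\end{definition}

Thus Eve cannot distinguish two state vectors that agree on $C$ and have the same average. If Alice and Bob are legitimate, however far apart, she cannot tell how their total is divided between them. The protocol of \cite{RGW} does not meet this definition even when they are neighbors. With nonzero weights, the first weighted difference that Eve obtains from Alice vanishes exactly when Alice's state equals hers.

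The difficulty in our proof is that (\ref{eq:total}) reveals $r^Te$, which depends on the secrets of every node. The next lemma shows that one small linear function of an LWE error can be revealed safely.

\begin{lemma}\label{lem:hint}
Let $q\ge K=2R+1$ be prime. Fix $z\in\Z^m$ with $|z^Te'|\le R$ for all $e'$ in the support of $\chi^m$. Let $A$, $s'$, and $b^*$ be uniform and $e'\sim\chi^m$, all independent. If a test $\mathcal D$ has advantage $\alpha$ between
\begin{equation}\label{eq:hint}
(A,\,A^Ts'+e',\,z^Te')\quad\text{and}\quad(A,\,b^*,\,z^Te'),
\end{equation}
then one call to $\mathcal D$ and polynomial extra work give an LWE test with advantage at least $\alpha/K-q^{-n}$.
\end{lemma}

\textit{Proof}: Given $(A,b)$, draw an integer $\theta\in[-R,R]$ and a vector $g\in z^\perp=\{g\in\Z_q^m:z^Tg=0\}$ uniformly. The matrix $U=I+gz^T$ has inverse $I-gz^T$. Run $\mathcal D$ on
\[
(A',b',\theta)=(AU^T,\;Ub-\theta g,\;\theta).
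\]
Let $p_1$ and $p_0$ be the acceptance probabilities of $\mathcal D$ on the two distributions in (\ref{eq:hint}). Let $p_*$ be the probability that $\theta\ne z^Te'$ and $\mathcal D$ accepts $(A,b^*,\theta)$. The event $\theta=z^Te'$ has probability $1/K$ whatever the value of $e'$.

If $b$ is uniform, then $(A',b')$ is uniform and independent of $\theta$. Splitting on this event for an independent $e'$ shows that the test accepts with probability $p_0/K+p_*$.

If $b=A^Ts'+e'$, then $A'$ is uniform and independent of $(s',e',g,\theta)$, and
\[
b'=A'^Ts'+e'+(z^Te'-\theta)g.
\]
Conditioned on $\theta=z^Te'$, the triple has the first distribution in (\ref{eq:hint}). Otherwise $z^Te'-\theta$ is nonzero modulo $q$. Given $(A',e',\theta)$, the vector $b'$ is then uniform on $e'+\mathrm{im}(A'^T)+z^\perp$. This set is all of $\Z_q^m$ unless $z\ne0$ and $A'z=0$ modulo $q$, which has probability at most $q^{-n}$. So the test accepts with probability within $q^{-n}$ of $p_1/K+p_*$. Subtracting proves the claim. \done

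\begin{theorem}\label{thm:privacy}
Under (\ref{eq:par}) and $\mathrm{LWE}(n,q,\chi)$, Protocol~1 is private with every summation routine. Specifically, for every coalition, a circuit distinguishes the real and simulated views with advantage at most
\[
K\epsilon+N2^{-n},
\]
where $\epsilon$ bounds the LWE advantage of circuits larger by a polynomial number of gates.
\end{theorem}

\textit{Proof}: All messages can be computed from the graph sequence and the posts. It is therefore enough to simulate $A$, the tapes of $C$, and $(u_i,w_i,y_i)_{i\in V}$. The case $C=V$ is trivial. Otherwise fix $h\notin C$ and put $H=V\setminus(C\cup\{h\})$. We modify the real execution in three steps.

\emph{Step 1.} By (\ref{eq:total}), nothing changes if we compute $y_h$ as
\begin{equation}\label{eq:yh}
y_h=KX+r^Te-\sum_{i\ne h}y_i.
\end{equation}
The pair $(s_h,e_h)$ now enters only through $w_h$ and $r^Te_h$.

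\emph{Step 2.} Replace $w_h$ by an independent uniform vector. Continue to draw $e_h$, and to compute $y_h$ by (\ref{eq:yh}) and the other $y_i$ by (\ref{eq:second}). To bound the effect, fix $r_h$ and the tapes of all other nodes. This fixes $r$ independently of $(A,s_h,e_h)$, and $|r^Te_h|\le Nm\beta\le R$. Before and after the change, the view is the same efficient function of $(A,w_h,r^Te_h)$. By Lemma~\ref{lem:hint} with $z=r$, the acceptance probability changes by at most $K(\epsilon+q^{-n})$.

\emph{Step 3.} As $w_h$ is uniform, we may equivalently draw $w$ uniformly, independently of $A$ and all tapes, and set $w_h=w-\sum_{i\ne h}w_i$. For $i\in H$, the vector $r_i$ then enters only through
\[
Ar_i,\qquad w^Tr_i,\qquad e^Tr_i \bmod q.
\]
The matrix $G$ obtained by appending the row $w^T$ to $A$ is uniform and independent of the tapes. For each $i\in H$ in turn, fix all random choices other than $G$ and $r_i$, and replace $(Ar_i,w^Tr_i)$ by an independent uniform vector. By Lemma~\ref{lem:lhl} and the choice of $m$, each replacement costs at most $2^{-n-1}$ in statistical distance. Afterwards $(u_i,y_i)$ is uniform and independent of the remaining random choices, whatever $x_i$ is.

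The resulting distribution can be sampled as follows. Draw $A$ and all $(r_i,s_i,e_i)$ as in the protocol. Draw $w_h$ and $(u_i,y_i)_{i\in H}$ uniformly. Compute the other $u_i$ and $w_i$ by (\ref{eq:first}), the $y_i$ with $i\in C$ by (\ref{eq:second}), and $y_h$ by (\ref{eq:yh}). This uses only $x_C$ and $X$, and it is our simulator. Since $Kq^{-n}\le q^{1-n}\le2^{-n}$, the losses total at most $K\epsilon+N2^{-n}$. This is negligible because $K$ and $N$ are polynomial. \done

\begin{remark}
Theorem~\ref{thm:privacy} covers the configuration of \cite[Theorem 4]{RGW}, in which all of Alice's neighbors collude. A second legitimate node must still exist somewhere for her state to stay hidden, since otherwise the average determines it.
\end{remark}

\begin{remark}
An assumption of public-key type is unavoidable, by a standard argument. Let Alice and Bob input random bits and let all other states be zero. When the sum is one, each knows the other's bit, while privacy hides it from a wiretapper. Repetition gives key agreement over a public channel.
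\end{remark}

\subsection{The Time Required for Privacy}
We next show that the second run cannot be avoided by any design. Write $(i,k)\to(j,l)$ if $k\le l$ and there are nodes $i=i_k,i_{k+1},\dots,i_l=j$ such that $i_{t-1}=i_t$ or $(i_{t-1},i_t)\in E[t]$ for each $t$. This says that data held by $i$ after iteration $k$ can reach $j$ by the end of iteration $l$.

For a node $c$, let $\tau_c$ be the least $T$ such that for all $a,b\in V$ there is a $k$ with
\begin{equation}\label{eq:tau}
(a,0)\to(b,k)\to(c,T).
\end{equation}
Set $\tau_c=\infty$ if there is none. In words, by time $\tau_c$ node $c$ can have heard from every node after that node heard from everyone.

\begin{theorem}\label{thm:lower}
Fix any graph sequence.
\begin{enumerate}
\item Consider any protocol in the model of Sec.~\ref{sec:back} in which, for all initial states, node $c$ outputs after $T$ iterations an estimate of the average whose error is less than $M/(2N)$ with probability at least $2/3$. If the protocol is private, then $T\ge\tau_c$ for all large $\lambda$. The same holds for the maximum and the minimum with error less than $M/2$.
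\item Suppose that nodes have distinct labels, message length is unrestricted, and all $\tau_c$ are polynomially bounded. Under the assumptions of Theorem~\ref{thm:privacy}, Protocol~1 can be run privately so that every node $c$ has the exact average by iteration $\tau_c$.
\end{enumerate}
\end{theorem}

\textit{Proof}: 1) Let $f$ be the average or the maximum; the minimum follows by replacing $x_i$ with $M-x_i$. Let $x^a$ be the state vector with $M$ at node $a$ and zero elsewhere. The number $\rho=f(x^a)/2$ does not depend on $a$. With probability at least $2/3$, the output of $c$ is below $\rho$ on the zero vector and above $\rho$ on $x^a$. So the output depends on every state, and $(a,0)\to(c,T)$ for all $a$.

Suppose $T<\tau_c$, and choose $a,b$ for which no $k$ satisfies (\ref{eq:tau}). Then $b\ne a$, since otherwise $k=0$ would do, and $b\ne c$, since otherwise $k=T$ would do. Let $C=V\setminus\{a,b\}$. Eve draws a new tape for $a$ and considers a second execution in which $a$ has this tape and the state zero. All other states and tapes, and the public string, are unchanged.

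We claim that, for all $j\ne b$ with $(j,k)\to(c,T)$, Eve can compute the data held by $j$ after iteration $k$ of the second execution. This is clear for $k=0$. For $k\ge1$, induction gives her the data of $j$, and of each in-neighbor other than $b$, after iteration $k-1$. If $b$ is an in-neighbor of $j$ at iteration $k$, then $(b,k-1)\to(c,T)$, and hence $(a,0)\not\to(b,k-1)$. The change at $a$ has not reached $b$, so $b$ sends the same message in both executions. Eve has recorded that message. This proves the claim.

Eve can therefore compute the output of $c$ in the second execution. If the true states are $x^a$, it is a correctly distributed execution on the zero vector. If they are $x^b$, it is a correctly distributed execution on $x^b$. Comparing the output with $\rho$ distinguishes the cases with advantage at least $1/3$. But $x^a$ and $x^b$ agree on $C$ and have the same value of $f$, which contradicts Definition~\ref{def:priv}.

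2) Let each node forward all labeled posts that it knows. Node $b$ issues $y_b$ at the first time $k_b$ at which it has all $N$ first posts. Apply (\ref{eq:tau}) with $T=\tau_c$ to a node $a$ whose post reaches $b$ last. This gives $k\ge k_b$ with $(b,k)\to(c,\tau_c)$, so $c$ has every $y_b$ by time $\tau_c$. The runs overlap, but the messages are still functions of the posts and the graphs. The proof of Theorem~\ref{thm:privacy} therefore applies. \done

\begin{remark}
On a fixed undirected graph of diameter $D$ we have $\max_c\tau_c=2D$, whereas forwarding computes a sum without privacy in $D$ iterations. Privacy thus exactly doubles the optimal time, and no method can make do with one run of an arbitrary routine.
\end{remark}

\begin{remark}
On a tree of known diameter, time $2D$ is attained with short messages. Let $i$ send to each neighbor $j$ its own post plus the messages just received from its other neighbors. By induction, the $k$th such message is the sum of the posts on $i$'s side of the edge within distance $k$ of $j$. This gives a routine of length $D$.
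\end{remark}

\section{Extensions to Other Consensus Problems}\label{sec:ext}
Weighted averages and order statistics can be calculated from sums, but publishing those sums would reveal more than the result. We now keep the sums encrypted and still use only two runs.

\subsection{Functions of Sums}
Let $p$ be prime and consider
\begin{equation}\label{eq:f}
f(x)=F\Big(\sum_i\phi(x_i)\Big).
\end{equation}
Here $\phi$ is an efficiently computable map from a node's private data to $\F_p^d$. The map $F:\F_p^d\to\F_p^{d'}$ is given by an arithmetic circuit of polynomial size, fan-in two, and depth $L$. By adding gates that add zero, we may assume that each layer reads only constants and the preceding layer. In this section $q$ is a power of $p$, and
\begin{equation}\label{eq:par2}
\begin{gathered}
\ell=\lceil\log_2q\rceil,\quad \nu=2n+1,\quad S=N\beta,\\
\Gamma=8p\nu^4\ell S^3,\quad W=2^\lambda\Gamma^{L+1},\\
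q>2p(N+1)W.
\end{gathered}
\end{equation}
The smallest such $q$ has $\ell=O(\lambda+(L+1)\log(pnN(L+1)))$.

Node $i$ draws keys $\sigma_i^0,\dots,\sigma_i^L\sim\chi^{2n}$. The joint keys $\sigma^l=\sum_i\sigma_i^l$ have entries bounded by $S$ and are never assembled. We use two kinds of posts at level $l$. Each has fresh errors from $\chi$ and its own uniform public vector $a\in\Z_q^{2n}$ or matrix $A\in\Z_q^{n\times n}$, common to all nodes.

A \emph{scalar post} of $\mu_i\in\Z_q$ is $a^T\sigma_i^l+e_i+\mu_i$. Its total $b$ satisfies
\begin{equation}\label{eq:scalar}
b-a^T\sigma^l=\textstyle\sum_i\mu_i\quad\text{up to error }S.
\end{equation}
Here and below, this means that the two sides differ modulo $q$ by an integer of at most the stated absolute value.

A \emph{vector post} of $\mu_i\in\Z_q^{2n}$ is
\[
J\sigma_i^l+e_i+\mu_i,\qquad J=\begin{pmatrix}0&-A\\A^T&0\end{pmatrix}.
\]
Since $\sigma^TJ\sigma=0$ for every $\sigma$, its total $v$ satisfies
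\begin{equation}\label{eq:vector}
v^T\sigma^l=\big(\textstyle\sum_i\mu_i\big)^T\sigma^l\quad\text{up to error }2nS^2.
\end{equation}
So a product of two joint secrets can be encoded by adding posts that were prepared independently.

\textbf{Protocol 2.} In the first run, node $i$ makes all of the following posts.
\begin{enumerate}
\item[(a)] At level $0$, a scalar post of $(q/p)\phi_j(x_i)$ for each $j\le d$.
\item[(b)] At each level $l=1,\dots,L$, for $1\le j\le2n$ and $0\le t<\ell$, a scalar post of $2^t\sigma_{i,j}^{l-1}$. For each $1\le k\le2n$ it also makes a vector post of this number times the $k$th unit vector.
\item[(c)] At level $L$, a vector post of zero for each output $o\le d'$. Call its total $v_o$.
\end{enumerate}
Every node then computes the pairs $(\gamma_o,c_o)$ of Lemma~\ref{lem:eval} below. In the second run, node $i$ posts
\begin{equation}\label{eq:share}
y_{i,o}=(c_o+v_o)^T\sigma_i^L+e_{i,o}+\zeta_{i,o},\qquad o\le d',
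\end{equation}
where $e_{i,o}\sim\chi$ and $\zeta_{i,o}$ is a uniform integer in $[-W,W]$. Its $o$th output is the $\mu\in\F_p$ for which $(q/p)\mu$ is nearest to $\gamma_o+\sum_iy_{i,o}$ modulo $q$.

\begin{lemma}\label{lem:eval}
From the public string and the totals of (a) and (b), a deterministic polynomial-time algorithm computes $\gamma_o\in\Z_q$ and $c_o\in\Z_q^{2n}$ such that
\[
\gamma_o+c_o^T\sigma^L=(q/p)f_o(x)\quad\text{up to error }\Gamma^LS.
\]
\end{lemma}

\textit{Proof}: We use affine functions $c(Z)=\sum_{k=0}^{2n}c_kZ_k$ over $\Z_q$, with the convention that coordinate $0$ of every argument is $1$. Say that $c$ \emph{encodes} $\mu\in\F_p$ at level $l$ if $c(\sigma^l)=(q/p)\mu$ up to error $\Gamma^lS$. By (\ref{eq:scalar}), the totals of (a) give encodings of the inputs of $F$ at level $0$. Constants have exact encodings at all levels. It remains to pass from level $l-1$ to level $l$. Write $\sigma=\sigma^{l-1}$ and $\sigma'=\sigma^l$.

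\emph{Changing the key.} By (\ref{eq:scalar}) and (\ref{eq:vector}), the totals of (b) give affine functions $g_{jkt}$, for $j\ge1$ and $k\ge0$, with $g_{jkt}(\sigma')=2^t\sigma_j\sigma'_k$ up to error $\nu S^2$. For an affine $c$, let $c_{kt}$ be the binary digits of $c_k$. Define $\mathsf M_0c=c$ and $\mathsf M_jc=\sum_{k,t}c_{kt}g_{jkt}$ for $j\ge1$. Then
\[
(\mathsf M_jc)(\sigma')=\sigma_jc(\sigma')\quad\text{up to error }\nu^2\ell S^2.
\]
Given $Q(Z)=\sum_{j,k=0}^{2n}Q_{jk}Z_jZ_k$, regard each coefficient as a constant function and set $\widehat Q=\sum_{j,k}\mathsf M_j\mathsf M_kQ_{jk}$. This function is affine. Each of its $\nu^2$ terms has error at most $(S+1)\nu^2\ell S^2$, so
\begin{equation}\label{eq:switch}
\widehat Q(\sigma')=Q(\sigma)\quad\text{up to error }2\nu^4\ell S^3.
\end{equation}

\emph{Evaluating a gate.} Let $c,c'$ encode $\mu,\mu'$ at level $l-1$, and put $\delta=\Gamma^{l-1}S\le q/p$. For addition take $Q=c+c'$, which has error at most $2\delta$.

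For multiplication, lift the coefficients to $[0,q)$. Over the integers, $c(\sigma)=(q/p)\tilde\mu+\xi$ with $\tilde\mu\equiv\mu\pmod p$ and $|\xi|\le\delta$. Since $|c(\sigma)|\le q\nu S$, we have $|\tilde\mu|\le2p\nu S$. The same holds for $c'$, and
\[
\frac pq\,c(\sigma)c'(\sigma)=\frac qp\tilde\mu\tilde\mu'+\tilde\mu\xi'+\tilde\mu'\xi+\frac pq\xi\xi'.
\]
Let $Q_{jk}$ be an integer nearest to $(p/q)c_jc'_k$. Then $Q(\sigma)=(q/p)\mu\mu'$ up to error $4p\nu S\delta+\delta+\nu^2S^2/2$.

In both cases, adding the error in (\ref{eq:switch}) gives at most $\Gamma\delta$. So $\widehat Q$ encodes the output of the gate at level $l$. \done

\begin{theorem}\label{thm:general}
Under (\ref{eq:par2}), Protocol~2 computes the function (\ref{eq:f}) without error in two runs of any summation routine. Each node posts $O(d+Ln^3\ell+nd')$ residues. Under short-secret $\mathrm{LWE}(n,q,\chi)$, the protocol is private.
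\end{theorem}

\textit{Proof}: The count follows from (a)--(c). By Lemma~\ref{lem:eval} and (\ref{eq:vector}),
\begin{equation}\label{eq:dec}
\gamma_o+\sum_iy_{i,o}=\frac qpf_o(x)+\xi_o+\sum_i\zeta_{i,o},
\end{equation}
where $\xi_o$ does not depend on the $\zeta$'s and
\[
|\xi_o|\le\Gamma^LS+2nS^2+S\le\Gamma^{L+1}.
\]
The total error is at most $(N+1)W<q/(2p)$, so the output is correct.

For privacy we use the following observation.

$(*)$ \emph{If the keys and errors of a node are used only in its posts (a)--(c) and in polynomially many further scalar posts of zero at level $L$, then these posts are indistinguishable from uniform, given the public vectors and matrices.}

To see this, replace the posts by uniform values for $l=L,L-1,\dots,0$ in turn. Once the higher levels are uniform, the key $\sigma_i^l=(s,s')$ appears only in the posts of level $l$, and the values $\mu_i$ in them are independent of it. Note that $J\sigma_i^l=(-As',A^Ts)$. Given $s'$ and the $\mu_i$, the scalar posts and the lower halves of the vector posts are known shifts of LWE samples with secret $s$. Replace them by uniform values. Now $s'$ appears only in the upper halves, which are known shifts of LWE samples with secret $s'$. Replace these too. This proves $(*)$.

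As before, it suffices to simulate the public string, the tapes of $C$, and all posts, and we may fix $h\notin C$.

\emph{Step 1.} Compute each $y_{h,o}$ by solving (\ref{eq:dec}), and then omit $\xi_o$ from that equation. The variable $\zeta_{h,o}$ occurs nowhere else. Shifting it by $\xi_o$ changes its distribution by at most $|\xi_o|/(2W+1)\le2^{-\lambda}$, so this step costs at most $d'2^{-\lambda}$.

\emph{Step 2.} The keys and errors of $h$ now occur only in its first-run posts. By $(*)$, replace these posts by uniform values. The algorithm of Lemma~\ref{lem:eval} can be run on arbitrary totals, so the rest of the view is computed as before.

\emph{Step 3.} We may equivalently draw all first-run totals uniformly and define the posts of $h$ by subtraction. Each $c_o$ is determined by the public string and the totals of (a) and (b). Hence the vectors $a_o=c_o+v_o$ are uniform and independent of these, of one another, and of all tapes. We may draw them first and set $v_o=a_o-c_o$. In (\ref{eq:share}), the term $a_o^T\sigma_i^L+e_{i,o}$ is now a further scalar post of zero. For each $i\notin C\cup\{h\}$ in turn, use $(*)$ to replace these terms and the first-run posts of $i$ by uniform values.

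The final experiment uses the private data only through $x_C$ and through $f(x)$ in (\ref{eq:dec}). It is therefore a simulator, and it was reached by polynomially many indistinguishable changes. \done

In the applications we assume \emph{subexponential-modulus LWE}: for some constant $\kappa>0$, short-secret LWE holds for prime powers $q\le2^{n^\kappa}$ as large as (\ref{eq:par2}) requires. We can then take $n$ and $\ell$ to be $\poly(\lambda,L,\log(pN))$.

\subsection{Weighted Average Consensus}

\begin{corollary}
Let node $i$ also have a private weight $\omega_i\in\{1,\dots,M\}$. Under subexponential-modulus LWE, the ratio $\sum_i\omega_ix_i/\sum_i\omega_i$ can be computed exactly and privately in two runs, with posts of $\poly(\lambda,\log(NM))$ bits.
\end{corollary}

\textit{Proof}: Choose a prime $N^2M^3<p\le2N^2M^3$. Let $\phi=(\omega_ix_i,\omega_i)$ and $F(X_1,X_2)=X_1X_2^{p-2}$, which has depth $O(\log p)$. The true sums satisfy $0\le X_1\le NM^2$ and $1\le X_2\le NM$. For two such pairs, $|X_1X_2'-X_1'X_2|<p$. So their ratios agree in $\F_p$ exactly when they agree as rational numbers. The output of $F$ and the weighted average thus determine each other, and trying all denominators makes the conversion efficient. Apply Theorem~\ref{thm:general}. \done

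\subsection{Maximum, Minimum, and Median Consensus}

\begin{corollary}\label{cor:order}
Under subexponential-modulus LWE, for any public $j$, the $j$th largest state can be computed exactly and privately in two runs with posts of $M\cdot\poly(\lambda,\log N)$ bits. It can also be computed in $2\lceil\log_2(M+1)\rceil$ runs with posts of $\poly(\lambda,\log N)$ bits.
\end{corollary}

\textit{Proof}: Choose a prime $N<p\le2N$. For $1\le k\le M$, let $\phi_k(x_i)$ be $1$ if $x_i\ge k$ and $0$ otherwise, and put $X_k=\sum_i\phi_k(x_i)$. By Fermat's little theorem,
\[
F_k=\sum_{t=j}^N\big(1-(X_k-t)^{p-1}\big)
\]
is $1$ if the $j$th largest state is at least $k$, and $0$ otherwise. These bits are the result written in unary, and each has depth $O(\log N)$. Theorem~\ref{thm:general} gives the first claim.

For the second, perform a binary search, evaluating one $F_k$ at a time with fresh public and private randomness. The result determines every query and every answer. The simulator can therefore simulate the executions one by one. \done

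In particular, maximum consensus need not reveal who holds the maximum. This is consistent with the lower bound of \cite{YGHL}, which concerns computationally unbounded adversaries.

\section{Implementation Details}\label{sec:impl}

\subsection{The Public String}
If no public random string is available, one preliminary run produces it. Each node posts a uniform string over $\Z_q$, and the total is used. To simulate this run for a given total, draw the posts of all nodes but $h$ uniformly and obtain that of $h$ by subtraction. The simulator of Theorem~\ref{thm:privacy} can take $A$ as given. By a hybrid argument, one matrix therefore serves for polynomially many executions of Protocol~1 with fresh tapes.

\subsection{Unknown Network Size}
When the routine is obtained from averaging, a polynomial bound $\bar N\ge N$ is enough. Choose the parameters for $\bar N$ and average to error below $1/(2\bar N^2)$. This identifies each average as a fraction with denominator at most $\bar N$. In the first run, append $\lambda$ coordinates in which each node posts independent random bits. The least common denominator of their averages is $N$ unless some prime factor of $N$ divides all $\lambda$ sums. A given prime divides each sum with probability at most $1/2$, so the failure probability is at most $2^{-\lambda}\log_2N$. The added bits are independent of the states and can be simulated directly.

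\section{Discussions and Conclusions}\label{sec:concl}
Under LWE, the legitimate neighbor required in \cite{RGW} can be dispensed with. Two runs of an unprotected averaging algorithm reveal only the average to any efficient honest-but-curious coalition, and no protocol without correlated secrets can avoid the round trip that the second run provides. With a larger modulus, the same holds for weighted average, maximum, and minimum consensus.

The results assume that all nodes follow the protocol and stay until it ends. We do not treat altered messages, adaptively chosen coalitions, or secrecy of the graph. On general graphs, the optimal time of Theorem~\ref{thm:lower} is reached with long messages; with short messages we obtain twice the time of the chosen routine. We have not implemented either protocol. The first run of Protocol~1 carries longer messages than the Paillier exchange of \cite{RGW}, and the size of the keys makes Protocol~2 mainly a feasibility result.

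\end{document}
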